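# A SHORT PROOF OF CONSISTENCY FOR THE BAYESIAN ESTIMATOR OF THE NUMBER OF CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lee (1998) proved that the posterior mode of the number of change points in a sequence of $n$ independent observations is consistent, and that the posterior mode of their locations has error $O_p(\log n)$. He assumed a regular one-parameter family, a known bound on the number of changes, true segments much longer than $\log n$, and a uniform prior on the locations. We give a short, self-contained proof under his assumptions. It needs only Hoeffding's inequality and the order in probability of the integrated likelihood on a bounded number of nonrandom intervals. The same argument reduces the location error to $O_p(1)$, which answers a question of Lee, and shows that the posterior probability of a wrong number of change points is $O_p(n^{-1/3})$.

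*Key words and phrases:* Change of measure, change points, integrated likelihood, posterior consistency.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ have independent components with

$$x_i\sim f(\cdot;\theta_r)\quad\text{for } J_{r-1}<i\le J_r,\qquad r=1,\dots,k+1, \tag{1.1}$$

where $0=J_0<J_1<\dots<J_k<J_{k+1}=n$, each $f(\cdot;\theta)$, $\theta\in\Theta$, is a Lebesgue density, and consecutive parameters differ. We identify the vector $J=(J_1,\dots,J_k)$ with the set of its entries, so that $k=|J|$. If $J$ has prior probability $\pi(J)$ and the $\theta_r$ are drawn independently from a density $\pi'$, the posterior is

$$\pi(J\mid X)\ \propto\ \pi(J)\prod_{r=1}^{k+1}\int\prod_{J_{r-1}<i\le J_r}f(x_i;\theta)\,\pi'(\theta)\,d\theta. \tag{1.2}$$

Let $\hat k$ be a maximizer of $\pi(k\mid X)=\sum_{|J|=k}\pi(J\mid X)$, and let $\hat J^{(k)}$ be a maximizer of (1.2) subject to $|J|=k$. Write $k_0$ and $J^0$ for the true values.

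Lee (1998) shows, under the assumptions recalled in Section 2, that $\hat k\to k_0$ in probability and $\|\hat J^{(k_0)}-J^0\|=O_p(\log n)$. He asks whether the latter bound can be improved to $O_p(1)$. His theorem is a Bayesian counterpart of the result of Yao (1988) on the criterion of Schwarz (1978). The hard part is to exclude $k>k_0$. For this Lee bounds likelihoods uniformly over intervals with moving end points. He uses the consistency theory of Wald and Wolfowitz, the almost sure expansion of Johnson (1970), a law of the iterated logarithm for the maximized likelihood, two maximal bounds derived from it, and a singular multiple sum over the locations.

We give a proof that needs no uniform likelihood bound over intervals and that also yields $O_p(1)$. We fix in advance a bounded number of intervals, called probes, and work on an event $\Omega$ on which their integrated likelihoods are not unusually large. By a change of measure, the expected posterior odds of $J$ on $\Omega$ are controlled by the probability that *the model $J$* assigns to $\Omega$. Under that model the blocks of $J$ have independent parameters, so every block containing a probe supplies a small factor. It then suffices to count such blocks.

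Schwartz (1965) is the source of the device of combining tests with a change of measure. Comparing empirical frequencies on the two sides of a change point is standard in nonparametric work; see Carlstein (1988). From Lee we retain the normalization by the true likelihood, the use of Markov's inequality, and the division of $J$ into points near the true changes and remaining points.

Lian (2010) is the closest later work in method. He proves posterior consistency for the number of jumps of a fixed step function with bounded levels, observed in Gaussian noise. He also obtains the analogue of the $O_p(1)$ rate when the prior excludes short segments. His proofs use covering numbers and general theorems on posterior rates. His estimate of prior mass draws one constraint from a long block in each true segment and one more from a surplus block, and our count follows the same pattern. Related results are given by Du, Kao and Kou (2016) for a maximum marginal likelihood estimator, and by Guha and Datta (2021) for normal linear models. These papers concern models or priors different from Lee's.

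Section 2 lists the assumptions and notation. Section 3 derives the theorem from three lemmas, which are proved in the Appendix. Simulations of the estimator can be found in Section 4 of Lee (1998).

## 2. Assumptions and Notations

### 2.1. Assumptions

All intervals of indices are intervals of integers. Write $J^0=(t_1,\dots,t_{k_0})$, $t_0=0$ and $t_{k_0+1}=n$. The $r$th true *segment* is $T_r=(t_{r-1},t_r]$. It has length $n_r$ and parameter $\theta_r^0\in\Theta$. The following conditions are Lee's, with his numbering.

- **(A1)** $k_0\le R_0$ for a known constant $R_0$, and $\min_r n_r/\log n\to\infty$.
- **(A2)** $\Theta$ is an open interval of the real line, and $\int|f(x;\theta)-f(x;\theta')|\,dx>0$ for distinct $\theta\in\Theta$ and $\theta'\in\bar\Theta$.
- **(A3)** The map $(x,\theta)\mapsto f(x;\theta)$ is measurable.
- **(A4)** For each $x$, $\log f(x;\theta)$ has three continuous derivatives in $\theta\in\Theta$.
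- **(A5)** For $\theta$ near each $\theta_r^0$, the absolute values of these derivatives are at most $G_1(x)$, $G_2(x)$ and $H(x)$, respectively, and these functions have finite means under $\theta_r^0$.
- **(A6)** The distributions in the family have the same null sets.
- **(A7)** For almost every $x$, $f(x;\theta)\to0$ as $|\theta|\to\infty$.
- **(A8)** For $\theta\in\Theta$, $\log f(x;\theta)$ is integrable under $\theta$, and $I(\theta)=-E_\theta[\partial^2\log f(x;\theta)/\partial\theta^2]>0$.

The conditions on the prior are as follows.

- **(B1)** $\pi(J)=\pi(k)\big/\binom{n-1}{k}$ for $|J|=k$, where $\pi(k)$ is a positive probability function on $\{0,\dots,R_0\}$.
- **(B2)** Given $J$, the parameters are independent with a common density $\pi'$, which is positive and differentiable near each $\theta_r^0$.

**Remark 1.** As in Lee's paper, $k_0$, the $\theta_r^0$, $\pi(k)$ and $\pi'$ are fixed, while $J^0$ varies with $n$. His further condition (A9), on the integrability of suprema of $\log f$, will not be needed.

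**Remark 2.** Two conventions are implicit in these conditions. In (A4) and (A6), $x$ ranges over a common support on which the densities are positive. In (A2), the value of $f(x;\cdot)$ at a finite end point of $\Theta$, if there is one, is its limit there for almost every $x$. This is the continuity required by the theorem of Wald (1949), which Lee invokes.

### 2.2. Notation

(1) $P$ and $E$ refer to the true law of $X$, and $P_\theta$ to independent sampling from $f(\cdot;\theta)$. The *blocks* of $J$ are the intervals $(J_{r-1},J_r]$. A point $j$ *cuts* $(a,b]$ if $a<j<b$. An interval cut by no point of $J$ lies in a single block.

(2) For an interval $S\subset T_r$, put

$$Z(S)=\int\prod_{i\in S}\frac{f(x_i;\theta)}{f(x_i;\theta_r^0)}\,\pi'(\theta)\,d\theta .$$

The posterior odds of $J$ against $J^0$ are $W_J=\pi(J\mid X)/\pi(J^0\mid X)$.

(3) Let

$$m_r=\lfloor n_r/(R_0+3)\rfloor,\qquad \ell=\lfloor n^{2/3}\rfloor,\qquad \lambda=\min(\ell,m_1,\dots,m_{k_0+1}).$$

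By (A1), $\lambda/\log n\to\infty$. Throughout, $n$ is taken sufficiently large.

(4) The *main probes* of $T_r$ are the $R_0+1$ disjoint intervals

$$(t_{r-1}+jm_r,\ t_{r-1}+(j+1)m_r],\qquad j=1,\dots,R_0+1.$$

If $n_r>4\ell$, then $T_r$ also has two *end probes*,

$$(t_{r-1}+\ell,\ t_{r-1}+2\ell]\quad\text{and}\quad(t_r-2\ell,\ t_r-\ell].$$

Every probe of $T_r$ lies in $(t_{r-1}+\lambda,\ t_r-\lambda]$.

(5) The amount by which $J$ misses the true change points, truncated at $\lambda$, is

$$d(J)=\min\Big\{\lambda,\ \max_{1\le r\le k_0}\ \min_{j\in J}|j-t_r|\Big\}.$$

We put $d(J)=0$ if $k_0=0$, and $d(\emptyset)=\lambda$ if $k_0>0$.

(6) By (A2), there are $\gamma>0$ and sets $A_1,\dots,A_{k_0}$ with $P_{\theta_{r+1}^0}(A_r)-P_{\theta_r^0}(A_r)\ge2\gamma$. Put $c=\gamma^2/2$ and, for $1\le d\le\lambda$,

$$\Delta_r(d)=\sum_{i=1}^d\big[1_{A_r}(x_{t_r+i})-1_{A_r}(x_{t_r+1-i})\big].$$

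This statistic compares the two halves of the window $(t_r-d,\ t_r+d]$.

## 3. Consistency

**Theorem.** *Assume (A1)–(A8) and (B1)–(B2). Then*

$$\pi(k\ne k_0\mid X)=O_p(n^{-1/3})\qquad\text{and}\qquad\|\hat J^{(k_0)}-J^0\|=O_p(1),$$

*where $\|\cdot\|$ is the Euclidean norm. In particular, $\hat k\to k_0$ in probability and $\|\hat J^{(k_0)}-J^0\|=O_p(\log n)$.*

The first lemma is a weak form of the classical Laplace approximation for one sample without change points (cf. Walker (1969), Johnson (1970)).

**Lemma 1.** *For a nonrandom interval $S\subset T_r$ with $|S|\to\infty$, both $|S|^{1/2}Z(S)$ and its reciprocal are $O_p(1)$.*

Given $K\ge1$, let $\Omega$ be the event on which

- (i) $Z(T_r)\ge K^{-1}n_r^{-1/2}$ for $1\le r\le k_0+1$;
- (ii) $Z(S)\le K|S|^{-1/2}$ for every probe $S$;
- (iii) $\Delta_r(d)\ge\gamma d$ for $1\le r\le k_0$ and $K\le d\le\lambda$.

**Lemma 2.** *For each $\varepsilon>0$ there is $K$ such that $P(\Omega)\ge1-\varepsilon$ for all large $n$.*

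Fix $\varepsilon$ and such a $K$. Below, $C$ denotes constants that may depend on $K$ but not on $n$, $J$ or $d$. The next lemma is the change of measure described in the Introduction.

**Lemma 3.** *If the probes $S_1,\dots,S_p$, $p\ge0$, are contained in $p$ different blocks of $J$, then*

$$E[W_J1_\Omega]\le C\,n^{k_0-|J|}\,e^{-c\,d(J)}\left(\frac{n_1\cdots n_{k_0+1}}{|S_1|\cdots|S_p|}\right)^{1/2}.$$

**Proof of the Theorem.** Let $w(k,d)$ be the sum of $E[W_J1_\Omega]$ over all $J$ with $|J|=k$ and $d(J)=d$. Put $a_d=(2d+1)^{k_0}e^{-cd}$, so that $\sum_{d\ge0}a_d<\infty$.

*Step 1: a change point is missed.* Suppose $d=\lambda$. There are at most $n^k$ sets of size $k$, so Lemma 3 with $p=0$ gives

$$w(k,\lambda)\le C\,n^{k_0+(k_0+1)/2}e^{-c\lambda}=o(1/n). \tag{3.1}$$

*Step 2: no change point is missed.* Suppose $d(J)=d<\lambda$. For each of $t_1,\dots,t_{k_0}$, choose a point of $J$ within distance $d$ of it, and call this point *matched*. The matched points are distinct, because every $n_r\ge3\lambda$. Hence $k\ge k_0$. Call the other $k-k_0$ points *surplus*. Listing the matched points and then the surplus points shows that there are at most $(2d+1)^{k_0}n^{k-k_0}$ such sets $J$.

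Each segment has $R_0+1$ disjoint main probes, and $|J|\le R_0$. We can therefore select an uncut main probe $S_r$ in each $T_r$. Probes of different segments are separated by a matched point, so $S_1,\dots,S_{k_0+1}$ lie in different blocks. Since $n_r/|S_r|\le C$, Lemma 3 gives

$$E[W_J1_\Omega]\le C\,n^{k_0-k}e^{-cd}. \tag{3.2}$$

Thus, for $d<\lambda$,

$$w(k,d)=0\quad(k<k_0),\qquad w(k_0,d)\le Ca_d. \tag{3.3}$$

*Step 3: there are surplus points.* Suppose $d<\lambda$ and $k>k_0$. First consider the sets $J$ with a surplus point within $2\ell$ of $\{t_0,\dots,t_{k_0+1}\}$. There are at most $C(2d+1)^{k_0}\ell\,n^{k-k_0-1}$ of them. By (3.2), they contribute at most $Ca_d\,\ell/n$ to $w(k,d)$.

For any other $J$, take a surplus point $u$, say in $T_r$. Then $t_{r-1}+2\ell<u<t_r-2\ell$, so $T_r$ has end probes, one on each side of $u$. Neither is cut, since the distance to $\{t_0,\dots,t_{k_0+1}\}$ is less than $\ell$ for matched points and more than $2\ell$ for surplus points. The two end probes thus lie in different blocks, and one of them is outside the block containing $S_r$. Matched points separate it from the probes of the other segments.

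We may therefore add this end probe to $S_1,\dots,S_{k_0+1}$ in Lemma 3, which improves (3.2) by the factor $\ell^{-1/2}$. Adding the two contributions, we obtain

$$w(k,d)\le Ca_d\,(\ell/n+\ell^{-1/2})\le Ca_d\,n^{-1/3}. \tag{3.4}$$

*Step 4: conclusion.* Since $\pi(J\mid X)\le W_J$, (3.1), (3.3) and (3.4) give

$$E\big[\pi(k\ne k_0\mid X)\,1_\Omega\big]\le\sum_{k\ne k_0}\sum_{d=0}^{\lambda}w(k,d)\le Cn^{-1/3}.$$

By Markov's inequality, $P\{\pi(k\ne k_0\mid X)>Mn^{-1/3}\}\le\varepsilon+C/M$ for every $M>0$. As $\varepsilon$ is arbitrary, the first assertion follows. Moreover, $\hat k=k_0$ whenever $\pi(k\ne k_0\mid X)<1/2$.

The mode $\hat J=\hat J^{(k_0)}$ satisfies $W_{\hat J}\ge1$. For fixed $M$, (3.1) and (3.3) therefore give

$$P\{d(\hat J)>M\}\le\varepsilon+\sum_{M<d\le\lambda}w(k_0,d)\le\varepsilon+C\sum_{d>M}a_d+o(1).$$

For a suitable $M$, this is at most $2\varepsilon$ for all large $n$. If $d(\hat J)\le M<\lambda$, the $r$th point of $\hat J$ is matched with $t_r$ for every $r$, and so $\|\hat J-J^0\|\le M\sqrt{k_0}$. This proves the second assertion. ∎

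## Appendix

**Proof of Lemma 1.** Write $\theta_0=\theta_r^0$, $I=I(\theta_0)$ and $m=|S|$. Put

$$L(\theta)=\sum_{i\in S}\log\frac{f(x_i;\theta)}{f(x_i;\theta_0)},$$

so that $Z(S)=\int e^{L}\pi'\,d\theta$. Expectations in this proof are under $\theta_0$.

We first check that the score $s=\partial\log f(x;\theta_0)/\partial\theta$ has mean zero and finite variance. Let $Y_h=\log[f(x;\theta_0+h)/f(x;\theta_0)]$. Then $Ee^{Y_h}=1$, and $|Y_h-hs|\le h^2G_2/2$ for small $|h|$. Hence

$$0\le E(e^{Y_h}-1-Y_h)\le-hEs+h^2EG_2/2.$$

As $h$ may have either sign, $Es=0$. Dividing by $h^2$ and applying Fatou's lemma gives $Es^2\le EG_2$. Consequently $U=|L'(\theta_0)|/\sqrt m$ is $O_p(1)$.

Choose $\delta>0$ with $\delta EH<I/2$, so small that on $N=[\theta_0-\delta,\theta_0+\delta]\subset\Theta$ the bounds in (A5) hold and $\pi'$ lies between two positive constants. On $N$ we have $|L''(\theta)-L''(\theta_0)|\le\delta\sum_{i\in S}H(x_i)$. By the law of large numbers, with probability tending to one, $-2mI\le L''\le-mI/2$ throughout $N$. In that case

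$$-U|v|-Iv^2\ \le\ L(\theta_0+v/\sqrt m)\ \le\ U|v|-Iv^2/4\qquad(|v|\le\delta\sqrt m).$$

Using the lower bound on $|v|\le1$ and the upper bound on the whole range, we get

$$C^{-1}e^{-U-I}\ \le\ \sqrt m\int_Ne^{L}\pi'\,d\theta\ \le\ C\int_{-\infty}^{\infty}e^{U|v|-Iv^2/4}\,dv.$$

The middle expression and its reciprocal are therefore $O_p(1)$. It now suffices to show that the integral over $\Theta\setminus N$ is $O_p(1/m)$. We do this by compactness and testing, in the manner of Wald (1949) and Schwartz (1965).

Let $\Theta^*$ be the closure of $\Theta\setminus N$ in $[-\infty,\infty]$, and put $f(x;\pm\infty)=0$. Fix $\tau\in\Theta^*$. By (A4), (A7) and Remark 2, $f(x;\theta)\to f(x;\tau)$ for almost every $x$ as $\theta\to\tau$. The limit has integral at most one by Fatou's lemma, and by (A2) it is not almost everywhere equal to $f(\cdot;\theta_0)$. Hence $f(x;\tau)<f(x;\theta_0)$ on a set of positive probability.

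Let $V_1\supset V_2\supset\cdots$ be a base of open neighborhoods of $\tau$. Up to a null set, the set just described is covered by the sets

$$\{x:\ f(x;\theta)\le(1-1/j)f(x;\theta_0)\ \text{ for all }\theta\in V_j\cap\Theta\},\qquad j=1,2,\dots,$$

which are measurable by continuity in $\theta$. For some $j$ this set, call it $B$, has $P_{\theta_0}(B)>0$. It satisfies $P_\theta(B)\le(1-1/j)P_{\theta_0}(B)$ for all $\theta\in V_j\cap\Theta$.

Since $\Theta^*$ is compact, we obtain finitely many sets $B_1,\dots,B_q$ and an $\eta>0$ such that every $\theta\in\Theta\setminus N$ has $P_\theta(B_i)\le P_{\theta_0}(B_i)-2\eta$ for some $i$. Let $F$ be the event that the relative frequency of each $B_i$ in the sample is within $\eta$ of $P_{\theta_0}(B_i)$. By Chebyshev's inequality, $P_{\theta_0}(F)\to1$ and $P_\theta(F)\le1/(4m\eta^2)$ for $\theta\in\Theta\setminus N$. Thus

$$E\Big[1_F\int_{\Theta\setminus N}e^{L}\pi'\,d\theta\Big]=\int_{\Theta\setminus N}P_\theta(F)\,\pi'(\theta)\,d\theta\le\frac1{4m\eta^2},$$

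and Markov's inequality finishes the proof. ∎

The remaining proofs use the inequality of Hoeffding (1963) in the following form. If $Y$ is a sum of $d$ independent variables with values in $[-1,1]$, then each of the events $\{Y-EY\ge\gamma d\}$ and $\{Y-EY\le-\gamma d\}$ has probability at most $e^{-\gamma^2d/2}=e^{-cd}$.

**Proof of Lemma 2.** Conditions (i) and (ii) involve at most $(k_0+1)(R_0+4)$ nonrandom intervals, each of length at least $\lambda$. By Lemma 1, they hold with probability at least $1-\varepsilon/2$ when $K$ and $n$ are large. Since $E\Delta_r(d)\ge2\gamma d$, condition (iii) fails with probability at most $k_0\sum_{d\ge K}e^{-cd}$. This is less than $\varepsilon/2$ for large $K$. ∎

**Proof of Lemma 3.** Let $Q_J$ be the law of $X$ under the model $J$: each block receives an independent parameter from $\pi'$, and the observations are then drawn according to (1.1). Let $Z_J=dQ_J/dP$, so that $Z_{J^0}=\prod_rZ(T_r)$. By (1.2) and (B1), $W_J\le Cn^{k_0-|J|}Z_J/Z_{J^0}$. Condition (i) and the identity $E[Z_J1_\Omega]=Q_J(\Omega)$ then give

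$$E[W_J1_\Omega]\le C\,n^{k_0-|J|}(n_1\cdots n_{k_0+1})^{1/2}\,Q_J(\Omega). \tag{A.1}$$

To bound $Q_J(\Omega)$, condition on the block parameters and write $d=d(J)$. If $d\ge K$, some window $(t_r-d,\ t_r+d]$ with $1\le r\le k_0$ is uncut. Its observations are conditionally independent and identically distributed, so $\Delta_r(d)$ has conditional mean zero. The event $D=\{\Delta_r(d)\ge\gamma d\}$ therefore has conditional probability at most $e^{-cd}$. If $d<K$, let $D$ be the sure event. In both cases $\Omega\subset D$, and $D$ has conditional probability at most $e^{cK}e^{-cd}$, whatever the parameters.

By (ii), $\Omega$ is also contained in each event $F_j=\{Z(S_j)\le K|S_j|^{-1/2}\}$. The window meets no probe, since $d\le\lambda$. Hence $D,F_1,\dots,F_p$ depend on disjoint sets of observations and are conditionally independent. The probes lie in different blocks, whose parameters are independent, so integrating out the parameters gives

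$$Q_J(\Omega)\le e^{cK}e^{-cd}\prod_{j=1}^p\int P_\theta(F_j)\,\pi'(\theta)\,d\theta. \tag{A.2}$$

Finally, by Fubini's theorem and the definition of $F_j$,

$$\int P_\theta(F_j)\,\pi'(\theta)\,d\theta=E\big[Z(S_j)1_{F_j}\big]\le K|S_j|^{-1/2}. \tag{A.3}$$

Since $p\le R_0+1$, (A.1)–(A.3) prove the lemma. ∎
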